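# Rigidity of Convex Youla Restrictions for Distributed Control of Generic Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity Invariance (SI), introduced by Furieri, Zheng, Papachristodoulou and Kamgarpour, restricts sparse controller design to a convex program. A free multiplier $\Gamma$ can place any given sparse stabilizing controller inside such a program. We ask how many local controllers the program can then retune, and whether another convex restriction could retune more.

Suppose that each actuator reads at most $d$ sensors, that each sensor feeds at most $d$ actuators, and that the plant is strictly proper with a generic first nonzero Markov parameter. We prove that every set of sparse stabilizing rational controllers that is convex in the Youla parameter has at most $d^2$ free transfer functions, and that its members differ on fewer than $2d^2$ actuators. The bound $d^2$ is sharp, and neither bound depends on the size of the system.

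For the same plants and every sparsity pattern, a sorting rule makes SI attain at least one quarter of the largest possible dimension, if SI is applied around a feasible controller to the plant or its transpose. No rule can guarantee more than one half. We also give two results for fully actuated networks with sparse coupling.

## 1 Introduction

In power grids, industrial processes and vehicle formations, each actuator typically has access to only a few measurements. Such constraints are known to make optimal control difficult [2]. For linear time-invariant systems they are expressed by a sparsity pattern on the controller. The Youla parameters of all sparse controllers form a convex set exactly when the pattern satisfies Quadratic Invariance (QI) [3], [4]. When QI fails, one can still optimize over a convex subset, called a convex restriction.

### 1.1 Previous work on convex restrictions

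Rotkowitz and Martins [5] restrict the controller to a nearest QI subpattern. Furieri and Kamgarpour [6] obtain larger restrictions in finite horizon by constraining the sparsity of two linear expressions in the design parameter.

The SI approach [1] writes the controller as $(Y\Gamma)(X\Gamma)^{-1}$, where $Y$ and $X$ are closed-loop maps, and imposes patterns $T$ and $R$ on the two factors. That paper determines all valid pairs $(T,R)$. It leaves open the choice of $T$ and $\Gamma$, and asks whether other methods could do better. The same restrictions are available in the system-level and input-output parametrizations, which are affinely equivalent to Youla's [7].

These works construct restrictions. The converse in [4] tells when the *entire* feasible set is convex, as does a recent criterion of Lee [8] for Lyapunov substitutions. We know of no earlier quantitative bound on all convex *subsets* of the sparse Youla parameters.

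The closest technique comes from wireless communication. Bresler, Cartwright and Tse [9] and Razaviyayn, Lyubeznik and Luo [10] count dimensions to bound the number of streams that interference alignment supports over a generic channel. For block-diagonal patterns, the rank bound in our Lemma A1 is essentially theirs. We extend the count to arbitrary overlapping patterns and to linear spaces of matrices, using a maximal invertible minor as in Flanders [11].

### 1.2 Contributions

First, we prove a rigidity theorem for plants whose first nonzero Markov parameter is generic. The dimension of a convex restriction, the rank of the controller changes it allows, and the number of actuators it affects are all bounded in terms of the row and column sums of the pattern. The restriction may be tailored to the plant and the cost. The rank bound also limits what any sequence of such convex programs can achieve.

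Second, we determine the role of the multiplier. Its choices partition the controllers with pattern $T$, so re-centering $\Gamma$ at a solution never produces a new feasible set.

Third, for the same generic plants, we show that SI with loop shifting and transposition is within a factor of four of the largest dimension. The factor cannot be reduced below two. This guarantee concerns dimension, not cost.

Finally, we treat networks $\dot x=Ax+u$. If the coupling graph is sufficiently connected and $A$ is generic, the restrictions through a fixed controller are rigid. If the pattern contains the diagonal and the coupling graph, we find the largest dimension exactly.

Section 2 formulates the problem and Section 3 states the rigidity theorem. Section 4 compares SI with arbitrary restrictions. Section 5 gives examples and Section 6 concludes.

## 2 Background and Problem Statement

### 2.1 Notation and sparsity structures

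Transfer matrices have entries in the field $\mathbb F=\mathbb R(s)$, and their ranks are taken over $\mathbb F$. Stable means proper with no pole in $\mathrm{Re}\,s\ge0$. We write $D_{I,J}$ for a submatrix and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros.

For a binary matrix $S$, $\mathrm{Sparse}(S)$ is the space of matrices that vanish wherever $S$ does, over $\mathbb F$, $\mathbb R$ or $\mathbb C$ according to context. Sums and products of patterns are Boolean, and $\|S\|_0$ is the number of ones.

Fix a nonzero $S\in\{0,1\}^{m\times p}$ with row sums $a_1\ge\dots\ge a_m$ and column sums $b_1\ge\dots\ge b_p$. Put $a=a_1$, $b=b_1$, $h=a+b$ and

$$
\mu(S)=\max_{1\le r\le\min(m,p)}\Big(\sum_{i=1}^r(a_i+b_i)-r^2\Big)\ \le\ \Big\lfloor \frac{h^2}{4}\Big\rfloor . \tag{1}
$$

### 2.2 Problem statement

Let the plant $G\in\mathbb F^{p\times m}$ be nonzero and strictly proper. Its first nonzero Markov parameter is $M=\lim_{s\to\infty}s^\rho G(s)$, where $\rho$ makes the limit finite and nonzero. For a proper controller $K$, define

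$$
Y_K=K(I-GK)^{-1},\qquad X_K=(I-GK)^{-1}=I+GY_K .
$$

The controller is stabilizing, written $K\in\mathcal C_{\rm stab}$, if $Y_K$, $GY_K$, $Y_KG$ and $G+GY_KG$ are stable. It is *feasible* if also $K\in\mathrm{Sparse}(S)$. As in [1], the design problem is to minimize a norm of the closed-loop map $f(K)=P_{11}+P_{12}Y_KP_{21}$ over feasible $K$, the generalized plant being stabilizable.

The map $Y_K$ is an injective affine function of the Youla parameter. Convexity in that parameter can therefore be expressed as follows.

**Definition 1.** A *convex restriction* is a nonempty set $\mathcal C$ of feasible controllers such that $\{Y_K:K\in\mathcal C\}$ is convex. Its *dimension* is

$$
\dim\mathcal C=\dim_{\mathbb F}\mathrm{span}\{Y_K-Y_{K'}:K,K'\in\mathcal C\}.
$$

The dimension counts free scalar transfer functions. For the whole feasible set of a feasible QI problem it equals $\|S\|_0$.

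**Remark 1.** Definition 1 covers every nonempty feasible set of the programs in [1] and [5]. It does not cover methods that are convex only in additional Lyapunov or slack variables, such as the iteration in [8].

### 2.3 The Youla parametrization around a feasible controller

Fix a feasible $K_0$ and let $G_0=(I-GK_0)^{-1}G$, which is stable and strictly proper. For $K=K_0+D$, put

$$
E_K=D(I-G_0D)^{-1},\quad\text{so that}\quad D=E_K(I+G_0E_K)^{-1}=(I+E_KG_0)^{-1}E_K. \tag{2}
$$

Since $I-GK=(I-GK_0)(I-G_0D)$, we have

$$
X_K=(I-G_0D)^{-1}X_{K_0}, \tag{3}
$$

$$
Y_K-Y_{K_0}=(I-K_0G)^{-1}DX_K=(I-K_0G)^{-1}E_KX_{K_0}. \tag{4}
$$

Because $G(I-K_0G)^{-1}=X_{K_0}G=G_0$, equation (4) shows that every stable $E$ equals $E_K$ for a stabilizing $K$.

Call a subspace $\mathcal L\subseteq\mathbb F^{m\times p}$ *admissible* if

$$
E(G_0E)^k\in\mathrm{Sparse}(S)\quad\text{for all }E\in\mathcal L,\ k\ge0. \tag{5}
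$$

The next lemma adapts the scaling argument of [4] and the series expansion of [3], [6].

**Lemma 1.**

1. If a convex restriction $\mathcal C$ contains $K_0$, then $\mathrm{span}\{E_K:K\in\mathcal C\}$ is admissible and has dimension $\dim\mathcal C$.
2. If $\mathcal L$ is admissible, then $\{K\in\mathcal C_{\rm stab}:E_K\in\mathcal L\}$ is a convex restriction of dimension $\dim\mathcal L$.

*Proof.* 1) By (4), the set of the $E_K$ is convex, contains $0$, and spans a space of dimension $q=\dim\mathcal C$. Choose a basis $E_1,\dots,E_q$ from this set. Let $E=\sum t_iE_i$ with real $t_i\ge0$ and $\sum t_i\le1$.

By (2), $\theta E(I+\theta G_0E)^{-1}\in\mathrm{Sparse}(S)$ for all $\theta\in[0,1]$. Its forbidden entries are rational in $\theta$, so they vanish identically. Expanding at $\theta=0$ gives (5) for this $E$. The forbidden entries of $E(G_0E)^k$ are polynomials in $t$ over $\mathbb F$ that vanish on a real box. They are therefore zero polynomials, and (5) holds on the whole span.

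2) By the Cayley–Hamilton theorem, $(I+G_0E)^{-1}$ is a polynomial in $G_0E$ over $\mathbb F$. Hence (2) and (5) give $K\in\mathrm{Sparse}(S)$. The corresponding $Y_K$ form an intersection of two affine sets. Finally, $\mathcal L$ has a stable basis, obtained by scaling any basis, and this gives the dimension. ∎

## 3 Rigidity

We now name the property to be established.

**Definition 2.** A convex restriction $\mathcal C$ is *rigid* if:

1. $\dim\mathcal C\le\mu(S)$;
2. $\mathrm{rank}(K-K')\le h-1$ for all $K,K'\in\mathcal C$;
3. all controllers in $\mathcal C$ agree outside one submatrix with at most $b(h-1)$ rows and $a(h-1)$ columns.

For $a,b\le d$, a rigid restriction has dimension at most $d^2$ and affects at most $d(2d-1)$ actuators.

### 3.1 Rigidity for generic plants

**Theorem 1.** For every $S$ there is a nonzero polynomial $\Phi_S$ in the entries of a $p\times m$ matrix with the following property. If the first nonzero Markov parameter of the strictly proper plant $G$ satisfies $\Phi_S(M)\ne0$, then every convex restriction is rigid.

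The proof is in Appendix A.1. We call such plants *generic*. The condition excludes a closed set of matrices $M$ of measure zero and places no requirement on the remaining dynamics.

A designer could try to escape the theorem by choosing $K_0$, or $\Gamma$, so that $G_0$ has a special structure. Causality prevents this, because proper feedback does not change the first nonzero Markov parameter.

### 3.2 Consequences for performance

**Corollary 1.** Let $G$ be generic. Suppose that any two consecutive controllers among $K_0,\dots,K_\ell$ lie in a common convex restriction. Then, for all $i$ and $\omega$,

$$
\sigma_i\big(f(K_\ell)(j\omega)\big)\ \ge\ \sigma_{i+\ell(h-1)}\big(f(K_0)(j\omega)\big).
$$

*Proof.* By (4) and Theorem 1, each step changes $f$ by a matrix of rank at most $h-1$. Apply Weyl's inequality for singular values. ∎

Thus one convex program can remove at most $h-1$ singular values of the closed loop at each frequency. Example 3 shows that a number of programs linear in the system size may be necessary.

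## 4 Sparsity Invariance and Beyond

### 4.1 The role of the multiplier

For $T\le S$, let $T_j$ be the support of column $j$. The pattern $R^\star_T$ of [1] is given by $(R^\star_T)_{kj}=1$ if and only if $T_k\subseteq T_j$. It is the largest $R$ with $TR\le T$. It is reflexive and transitive, so $\mathrm{Sparse}(R_T^\star)$ is a unital algebra and contains the inverses of its invertible elements.

Given a proper invertible multiplier $\Gamma$, the program $\mathcal P_{T,R}$ of [1] optimizes over the stabilizing controllers with

$$
Y_K\Gamma\in\mathrm{Sparse}(T),\qquad X_K\Gamma\in\mathrm{Sparse}(R). \tag{6}
$$

By [1, Theorem 1], a pair $(T',R')$ with $R'\ge I$ is sparsity invariant exactly when $T:=T'(R')^{p-1}\le S$. In that case $T'\le T$ and $R'\le R^\star_T$. It therefore suffices to consider $R=R_T^\star$.

For a feasible $K_0$, define

$$
\mathcal L_T=\{D\in\mathrm{Sparse}(T):G_0D\in\mathrm{Sparse}(R_T^\star)\},\qquad
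\mathcal C_T(K_0)=\mathcal C_{\rm stab}\cap(K_0+\mathcal L_T).
$$

This is SI with $\Gamma=I$, applied to the plant $G_0$. Subspaces of this form appear in [6].

**Theorem 2.** Let $T\le S$, let $R=R^\star_T$ and let $K_0$ be feasible. For every strictly proper plant:

1. $\mathcal C_T(K_0)$ is a convex restriction. With $N_j=\{k:T_k\not\subseteq T_j\}$,
$$
\dim\mathcal C_T(K_0)=\sum_{j=1}^p\Big(|T_j|-\mathrm{rank}\,(G_0)_{N_j,T_j}\Big). \tag{7}
$$
2. If $K_0$ satisfies (6), then the feasible set of $\mathcal P_{T,R}$ is $\mathcal C_T(K_0)$. As $\Gamma$ varies, the nonempty feasible sets partition $\mathcal C_{\rm stab}\cap\mathrm{Sparse}(T)$.

*Proof.* 1) The space $\mathcal L_T$ is closed under right multiplication by $\mathrm{Sparse}(R)$. It is therefore admissible, and (2) shows that $D\in\mathcal L_T$ if and only if $E_K\in\mathcal L_T$. Lemma 1 applies. Column $j$ of $D\in\mathcal L_T$ ranges, independently of the other columns, over the kernel of $(G_0)_{N_j,T_j}$. This gives (7).

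2) Since $Y_K\Gamma=K(X_K\Gamma)$, condition (6) says that $K\in\mathrm{Sparse}(T)$ and $X_K\Gamma\in\mathrm{Sparse}(R)$. The matrix $X_{K_0}\Gamma$ is an invertible element of this algebra. By (3), the two conditions on $K$ are therefore equivalent to $K-K_0\in\mathcal L_T$.

This description does not involve $\Gamma$, so two feasible sets that meet are equal. Every stabilizing $K_0\in\mathrm{Sparse}(T)$ satisfies (6) with $\Gamma=I-GK_0$. ∎

From now on, an *SI restriction* is a set $\mathcal C_T(K_0)$, or the transpose of such a set formed for $(G^{\mathsf T},S^{\mathsf T})$. This slightly extends [1], by allowing transposition and centers $K_0\notin\mathrm{Sparse}(T)$.

### 4.2 Near-maximal design of SI

Formula (7) shows a trade-off. Keeping a column of $S$ contributes its entries, but may cost one equation in every other column that is kept. Sorting balances the two effects.

**Algorithm 1** (Choice of $T$).

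1. Compute $\nu_c=\max_{1\le k\le p}\big(b_1+\dots+b_k-k(k-1)\big)$. Compute $\nu_r$ in the same way from the row sums.
2. If $\nu_r>\nu_c$, pass to the transposed problem.
3. For a maximizing $k$, let $T$ equal $S$ on $k$ columns with the largest sums, and zero elsewhere.

**Theorem 3.** For every strictly proper plant and every feasible $K_0$, the SI restriction around $K_0$ given by Algorithm 1 has dimension at least $\nu:=\max(\nu_c,\nu_r)$. Moreover, $\nu\ge\mu(S)/4$.

*Proof.* For a kept column $j$, the set $N_j$ contains only other kept columns. Hence $|N_j|\le k-1$, and (7) gives the first claim.

For the second, let $r$ attain (1) and put $l=\lceil r/2\rceil$. Since the sums are sorted,

$$
\sum_{i\le r}(a_i+b_i)\le2\sum_{i\le l}(a_i+b_i)\le4\nu+4l(l-1)\le4\nu+r^2. \qquad ∎
$$

Theorems 1 and 3 give the following.

**Corollary 2.** If $G$ is generic and a feasible controller exists, the largest dimension of a convex restriction lies between $\mu(S)/4$ and $\mu(S)$. Algorithm 1 attains at least one quarter of it around every feasible controller.

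For a stable plant one may take $K_0=0$. The restriction is then the original program $\mathcal P_{T,R_T^\star}$ with $\Gamma=I$, for the plant or its transpose.

### 4.3 Strictly beyond SI

Some loss in Corollary 2 is unavoidable. The proof below borrows the invariant-subspace construction for three-user interference alignment [12], [9, Proposition 12].

**Theorem 4.** Let $n$ be a multiple of $4$. Let $S$ be block diagonal with two $n\times n$ blocks, each having zeros on its diagonal and ones elsewhere. Let $G=M/(s+1)$, where all minors of $M\in\mathbb R^{2n\times2n}$ are nonzero. Then every SI restriction has dimension at most $n^2/4$, while some convex restriction has dimension at least $n^2/2-2n$.

*Proof.* The hypotheses are invariant under transposition, so consider $\mathcal C_T(K_0)$. Since $sG_0\to M$, all minors of $G_0$ are nonzero. The $j$th term of (7) is thus $\max(0,|T_j|-|N_j|)$.

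Let $C$ be the set of indices with a positive term, and let $c=|C|$. Let $c_j$ count the elements of $C$ in the block of $j$. For $j\in C$,

$$
|T_j|\le n-c_j+|\{k\in C:k\in T_j\}|,\qquad
|N_j|\ge c-c_j+|\{k\in C:j\in T_k\}|.
$$

For the second inequality, a nonempty $T_k$ in the other block is not contained in $T_j$. Also, $j\in T_k$ implies $T_k\not\subseteq T_j$, because $j\notin T_j$. On subtracting and summing over $j\in C$, the last terms cancel. The dimension is therefore at most $c(n-c)\le n^2/4$.

Now split $M$ into four invertible $n\times n$ blocks $M_{\alpha\beta}$. A real matrix has real invariant subspaces of every even dimension up to its size. Let $U_1$ be one of dimension $n/2$ for $M_{21}^{-1}M_{22}M_{12}^{-1}M_{11}$, and put $U_2=M_{12}^{-1}M_{11}U_1$. Then

$$
V_\alpha:=M_{\alpha1}U_1=M_{\alpha2}U_2,\qquad\alpha=1,2 .
$$

The matrices $D=\mathrm{diag}(D_1,D_2)$ with $\mathrm{im}\,D_\alpha\subseteq U_\alpha$ and $D_\alpha V_\alpha=0$ form a space of dimension $n^2/2$. Any two of them satisfy $DMD'=0$. Requiring a zero diagonal costs at most $2n$ dimensions. The $\mathbb F$-span of the remaining space is admissible for $K_0=0$, and Lemma 1 completes the proof. ∎

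### 4.4 Sparsely coupled networks

A fully actuated network has $G=(sI_n-A)^{-1}$ and $M=I_n$, so Theorem 1 need not apply. The outcome then depends on how the physical coupling compares with the communication pattern. We say that $A$ *respects* an undirected graph if $A_{ij}=0$ whenever $i\ne j$ are not adjacent.

**Theorem 5.** Let $G=(sI_n-A)^{-1}$ and $S\in\{0,1\}^{n\times n}$.

1. Fix a $5h^4$-connected graph on the $n$ nodes and a proper $K_0\in\mathrm{Sparse}(S)$. For all $A$ respecting the graph, outside a proper algebraic subset depending on $K_0$, every convex restriction containing $K_0$ is rigid.
2. Suppose instead that $S\ge I_n$ and $A\in\mathrm{Sparse}(S)$. The largest dimension of a convex restriction is exactly
$$
\tau(S)=\max\{\|R\|_0:\ I_n\le R\le S,\ R^2=R\}.
$$
It is attained by an SI restriction, and $\tau(S)\ge\|S\|_0/4$.

The proof is in Appendix A.4. For fixed $h$, part 1 includes arbitrarily large networks of bounded degree, such as suitable powers of a cycle. Part 2 is a continuous-time counterpart of the setting of [1, Example 3].

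## 5 Examples

**Example 1 (Sharpness).** Let $G$ be generic and the problem feasible. If $S$ is block diagonal with full $d\times d$ blocks, then $\mu(S)=d^2$. Retuning a single block attains this value, however many blocks there are.

Next, let each of $p\ge b$ sensors feed its own $b$ actuators, so that $a=1$. Then $\nu=\mu(S)=\lfloor(b+1)^2/4\rfloor$, and Algorithm 1 has the largest dimension among all convex restrictions. Keeping $b$ columns instead leaves each of them at least one free parameter. Their supports are disjoint, so the rank bound $h-1=b$ is attained as well.

**Example 2 (SI versus the nearest QI subpattern).** Let $S$ mark the $+1$ entries of a Sylvester–Hadamard matrix $W$ of order $n\ge4$, and assume the problem is feasible. Every column sum is at least $n/2$. Taking $k=n/4$ gives an SI restriction of dimension greater than $n^2/16$.

If no entry of $G$ vanishes, the QI subpatterns of $S$ are its all-ones submatrices [3, Theorem 26]. One with rows $I$ and columns $J$ satisfies

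$$
|I||J|=\mathbf 1_I^{\mathsf T}W\mathbf 1_J\le\sqrt{n|I||J|},
$$

so it has at most $n$ entries. Here SI exceeds the dimension obtained from [5] by a factor of more than $n/16$.

**Example 3 (Cost and feasibility).** Let $S\ge I_n$ with $n\ge h$. Choose $M$ with $\|M-I_n\|_2\le1/2$ and $\Phi_S(M)\neq0$.

First take $G=P_{11}=P_{12}=P_{21}=M/(s+1)$. For $k>0$, the feasible controller $-kI_n$ gives

$$
\|f(-kI_n)\|_\infty=\big\|\big((s+1)I_n+kM\big)^{-1}M\big\|_\infty\le\frac3{2+k},
$$

so the infimal cost is $0$. Now start from $K=0$ and solve $\ell$ convex restrictions, each containing the previous solution. By Corollary 1 at $\omega=0$, the cost remains at least $\sigma_n(M)\ge1/2$ as long as $\ell<n/(h-1)$.

Next take $G=M/s$, for which $-I_n$ is feasible. Nevertheless, every SI program $\mathcal P_{T,R}$ with $\Gamma=I$ is infeasible. Indeed, (6) with $R=R^\star_T$ would put both $K$ and $KMK$ in $\mathrm{Sparse}(S)$. Lemma A1, applied to the values of $K$, gives $\mathrm{rank}\,K<n$. Thus $X_K-I=GY_K$ is singular. But stability of $X_KG$ forces $X_K(0)=0$, a contradiction.

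## 6 Conclusions

For a generic plant and a pattern with bounded row and column sums, convexity in the Youla parameter freezes all but a bounded number of local controllers, whatever multiplier is used. Within this limit, SI with loop shifting and transposition has nearly the largest possible dimension.

The best worst-case factor lies between two and four, and we have not determined it. We also do not know whether the exceptional set in Theorem 5(1) can be chosen independently of $K_0$.

## Appendix

### A.1 Proof of Theorem 1

We use two lemmas, proved in Appendices A.2 and A.3.

**Lemma A1.** There is a nonzero polynomial $\Phi_S$ on $\mathbb C^{p\times m}$ with the following properties.

1. It is a product of factors, each involving only a submatrix with at most $ah$ rows and $bh$ columns.
2. Let $\Phi_S(H)\ne0$. Let $L\subseteq\mathrm{Sparse}(S)$ be a complex subspace with $DHD\in\mathrm{Sparse}(S)$ for all $D\in L$. Then $\dim L\le\mu(S)$, and every $D\in L$ has rank at most $h-1$.

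**Lemma A2.** Let $K_0$ be feasible. If $\Phi_S(s^\rho G_0(s))$ is not identically zero for some integer $\rho$, then every convex restriction containing $K_0$ is rigid.

To prove the theorem, take a convex restriction and any $K_0$ in it. Since $K_0$ is proper and $G$ is strictly proper, $GK_0\to0$ as $s\to\infty$. Hence

$$
s^\rho G_0=(I-GK_0)^{-1}s^\rho G\to M .
$$

It follows that $\Phi_S(s^\rho G_0(s))\to\Phi_S(M)\ne0$, and Lemma A2 applies. ∎

### A.2 Proof of Lemma A1

We use two consequences of the theorem on the dimension of fibers [13]. Let $Z$ be a locally closed complex algebraic set.

- If $Z$ admits an injective morphism into an algebraic set $Z'$, then $\dim Z\le\dim Z'$.
- For a morphism $Z\to\mathbb C^w$, the fibers outside the zero set of some nonzero polynomial are empty or have dimension at most $\dim Z-w$.

Fix a row set $I$ and a column set $J$ of equal size $r$, with $1\le r\le h$, such that $\mathrm{Sparse}(S_{I,J})$ contains an invertible matrix. Put

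$$
e=\|S_{I,:}\|_0+\|S_{:,J}\|_0\le\sum_{i\le r}(a_i+b_i)\le rh .
$$

Let $\bar J\supseteq J$ index the nonzero columns of $S_{I,:}$, and let $\bar I\supseteq I$ index the nonzero rows of $S_{:,J}$. Then $|\bar J|\le ah$ and $|\bar I|\le bh$. For $D\in\mathrm{Sparse}(S)$, the product $D_{I,:}HD_{:,J}$ involves $H$ only through $H_{\bar J,\bar I}$. We regard this submatrix as a point of $\mathbb C^w$.

Let $V$ be the space of $D\in\mathrm{Sparse}(S)$ that vanish on $I^c\times J^c$. Its dimension is $e-\|S_{I,J}\|_0$. Define

$$
Z=\{(D,H)\in V\times\mathbb C^w:\ \det D_{I,J}\ne0,\ \ D_{I,:}HD_{:,J}\in\mathrm{Sparse}(S_{I,J})\}.
$$

We have

$$
D_{I,:}HD_{:,J}=D_{I,J}H_{J,I}D_{I,J}+(\text{terms not involving }H_{J,I}).
$$

On $Z$, the block $H_{J,I}$ is therefore determined by $D$, this product, and the other $w-r^2$ entries of $H$. These data define an injective morphism, so

$$
\dim Z\le\big(e-\|S_{I,J}\|_0\big)+\|S_{I,J}\|_0+(w-r^2)=w+e-r^2 .
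$$

Hence there is a nonzero polynomial $\phi_{I,J}$ on $\mathbb C^w$ such that, when $\phi_{I,J}(H)\neq0$, the fiber $Z_H$ is empty or satisfies

$$
1\le\dim Z_H\le e-r^2. \tag{8}
$$

The lower bound holds because $Z_H$ is invariant under nonzero scalings of $D$. Let $\Phi_S$ be the product of all the $\phi_{I,J}$. Property 1 follows.

For property 2, suppose that $D\in L$ has $D_{I,J}$ invertible. Let $\hat D$ be obtained by setting its block $I^c\times J^c$ to zero. Then $\hat D\in Z_H$, because

$$
\hat D_{I,:}H\hat D_{:,J}=(DHD)_{I,J}.
$$

If some $D\in L$ had rank at least $h$, we could take $r=h$. Then $e-r^2\le0$, contradicting (8).

Finally, let $L\neq0$ and let $r\le h-1$ be the largest rank in $L$. Choose $I,J$ of size $r$ such that $L^\circ=\{D\in L:\det D_{I,J}\ne0\}$ is nonempty. This set is Zariski open in $L$. Each of its elements has rank exactly $r$, and so

$$
D=D_{:,J}D_{I,J}^{-1}D_{I,:}.
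$$

Thus $D\mapsto\hat D$ is injective on $L^\circ$. By (8), $\dim L\le e-r^2\le\mu(S)$. ∎

### A.3 Proof of Lemma A2

Let $\mathcal L$ be the admissible space that Lemma 1 associates with the restriction. Let $E_1,\dots,E_q$ be a basis, and fix $E=\sum c_iE_i$ with $c_i\in\mathbb F$.

For all but finitely many real $s_0$, the functions involved have no pole at $s_0$ and the following hold:

- the matrices $E_i(s_0)$ are linearly independent;
- $\mathrm{rank}\,E(s_0)=\mathrm{rank}\,E$;
- $H=s_0^\rho G_0(s_0)$ satisfies $\Phi_S(H)\ne0$.

By (5), every real combination $D$ of the $E_i(s_0)$ satisfies $D,DHD\in\mathrm{Sparse}(S)$. These are polynomial identities in the coefficients, so they hold for complex combinations too. Lemma A1 gives $q\le\mu(S)$ and $\mathrm{rank}\,E\le h-1$.

For $K,K'$ in the restriction, use (4) first with center $K'$ and then with center $K_0$:

$$
\mathrm{rank}(K-K')=\mathrm{rank}(Y_K-Y_{K'})=\mathrm{rank}(E_K-E_{K'})\le h-1 .
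$$

Since $\mathbb F$ is infinite, some $E\in\mathcal L$ has a support containing those of all elements of $\mathcal L$. Its column space is spanned by at most $h-1$ of its columns, so it has at most $b(h-1)$ nonzero rows. Likewise, it has at most $a(h-1)$ nonzero columns. By (2), every zero row or column of $E_K$ is a zero row or column of $K-K_0$. This proves the third condition of Definition 2. ∎

### A.4 Proof of Theorem 5

*Part 1.* Fix a real $s_0$ that is not a pole of $K_0$, and put $N=s_0I-K_0(s_0)$. Then $G_0(s_0)=(N-A)^{-1}$ whenever the inverse exists. By Lemma A2 with $\rho=0$, it suffices to show that $\phi((N-A)^{-1})$ is a nonzero rational function of $A$ for each factor $\phi$ of $\Phi_S$.

By Lemma A1, $\phi$ involves only a principal submatrix on $t=h^2$ nodes, which we call terminals. We first partition the graph into $t$ connected, pairwise adjacent parts with one terminal each.

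The minimum degree is at least $5t^2$. We can thus give each terminal $t-1$ nonterminal neighbors, with all these neighbors distinct. After the terminals are deleted, the graph is still $10\binom t2$-connected. Thomas and Wollan [14] proved that in a $10k$-connected graph, any $k$ disjoint pairs of nodes can be joined by $k$ disjoint paths. Pairing the chosen neighbors therefore yields internally disjoint paths between all pairs of terminals. Assign the interior of each path to one of its ends. Then add the remaining nodes, one at a time, to an adjacent part.

Let $\Pi\in\{0,1\}^{n\times t}$ be the indicator matrix of the parts. Let $\Lambda$ be the Laplacian of a union of spanning trees of the parts, so that $\ker\Lambda=\mathrm{im}\,\Pi$. Choose an invertible $F\in\mathbb R^{t\times t}$ with $\phi(F^{-1})\ne0$.

The parts are pairwise adjacent and diagonal entries are free, so some $A_1$ respecting the graph satisfies $\Pi^{\mathsf T}(N-A_1)\Pi=F$. The matrix $A=A_1-\lambda\Lambda$ also respects the graph. Block inversion along $\ker\Lambda\oplus\mathrm{im}\,\Lambda$ gives

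$$
(N-A_1+\lambda\Lambda)^{-1}\to\Pi F^{-1}\Pi^{\mathsf T}\qquad(\lambda\to\infty).
$$

On the terminals, this limit equals $F^{-1}$. Hence $\phi((N-A)^{-1})\ne0$ for large $\lambda$.

*Part 2.* The controller $K_0=-A-I$ is feasible and gives $G_0=I/(s+1)$. Let $R$ attain $\tau(S)$ and take $T=R$. Then $R\le R_T^\star$, so $\mathcal L_T=\mathrm{Sparse}(R)$, which has dimension $\tau(S)$.

To see that $\tau(S)\ge\|S\|_0/4$, split the nodes at random into two classes. Keep the diagonal, together with the entries of $S$ whose row is in the first class and whose column is in the second. This pattern is transitive, and each off-diagonal entry is kept with probability $1/4$.

For the upper bound, take a convex restriction of dimension $q$, a controller $K_0$ in it, and its admissible space. Evaluate a basis at large real $s$, orthonormalize, and let $s\to\infty$ along a subsequence on which the bases converge. Since $sG_0(s)\to I$, condition (5) yields a real space $L$ of dimension $q$ such that

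$$
D^k\in\mathrm{Sparse}(S)\quad\text{for all }D\in L,\ k\ge1. \tag{9}
$$

We degenerate $L$ by diagonal similarity, a device used for nilpotent spaces in [15]. Give position $(i,j)$ the weight $2^i-2^j$. The off-diagonal weights are distinct and nonzero. Order the positions by decreasing weight and take an echelon basis of $L$.

Let $\Omega$ be the set of off-diagonal pivot positions, so that $q\le n+|\Omega|$. For $(i,j)\in\Omega$, the corresponding basis element $B^{ij}$ has entry $1$ at $(i,j)$, and its other nonzero entries have smaller weight. With $\Theta=\mathrm{diag}(\lambda^{2^i})$,

$$
\Theta\Big(\sum_{(i,j)\in\Omega}\lambda^{2^j-2^i}B^{ij}\Big)\Theta^{-1}\ \to\ B:=\sum_{(i,j)\in\Omega}e_ie_j^{\mathsf T}\qquad(\lambda\to\infty).
$$

Diagonal similarity and limits preserve the property in (9), so all powers of $B$ lie in $\mathrm{Sparse}(S)$. Since $B$ is nonnegative, no cancellation occurs in these powers. The reflexive transitive closure of $\Omega$ is therefore contained in $S$, and $q\le n+|\Omega|\le\tau(S)$. ∎

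## References

[1] L. Furieri, Y. Zheng, A. Papachristodoulou and M. Kamgarpour, "Sparsity invariance for convex design of distributed controllers," *IEEE Trans. Control Netw. Syst.*, 2020. arXiv:1906.06777.

[2] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[3] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, 2006.

[4] L. Lessard and S. Lall, "Convexity of decentralized controller synthesis," *IEEE Trans. Autom. Control*, 2016. arXiv:1305.5859.

[5] M. C. Rotkowitz and N. C. Martins, "On the nearest quadratically invariant information constraint," *IEEE Trans. Autom. Control*, 2012. arXiv:1109.6259.

[6] L. Furieri and M. Kamgarpour, "Robust distributed control beyond quadratic invariance," 2018. arXiv:1803.05528.

[7] Y. Zheng, L. Furieri, A. Papachristodoulou, N. Li and M. Kamgarpour, "On the equivalence of Youla, system-level and input-output parameterizations," *IEEE Trans. Autom. Control*, 2021. arXiv:1907.06256.

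[8] D. Lee, "When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification," 2026. arXiv:2612.42821.

[9] G. Bresler, D. Cartwright and D. Tse, "Feasibility of interference alignment for the MIMO interference channel," *IEEE Trans. Inf. Theory*, 2014. arXiv:1303.5678.

[10] M. Razaviyayn, G. Lyubeznik and Z.-Q. Luo, "On the degrees of freedom achievable through interference alignment in a MIMO interference channel," *IEEE Trans. Signal Process.*, 2012.

[11] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, 1962.

[12] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[13] I. R. Shafarevich, *Basic Algebraic Geometry 1*, Springer, Chapter I, Section 6.3.

[14] R. Thomas and P. Wollan, "An improved linear edge bound for graph linkages," *European J. Combin.*, 2005.

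[15] J. Draisma, H. Kraft and J. Kuttler, "Nilpotent subspaces of maximal dimension in semisimple Lie algebras," *Compositio Math.*, 2006.
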